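# A Short Proof of Corrected Convergence Rates for Linearly Coupled Resource Allocation with Selfish Agents

Claude

*Autonomous unpublished manuscript*

Yu and Wang proposed a randomized method in which pairs of agents exchange resources without either being harmed. For smooth convex costs, a connected network and a bounded level set, they stated an $O(1/n)$ bound on the expected Pareto gap, and a linear rate under strong convexity. These statements are false as printed: the gap can stay constant and positive. We give a short proof of both rates, with new explicit constants, under the added assumption that the agents' gradient norms are comparable on the level set. Without that assumption, we prove an $O(1/n)$ rate for a weaker gap, and a linear rate for the original gap when the costs are strongly convex and the network is complete.

## 1. Introduction and Motivation

When a fixed stock of resources is redistributed among users, each user may refuse any step that raises its own cost. Yu and Wang [1] designed a randomized coordinate descent (RCD) method that respects this restriction. They measure its progress by the gap $v^\dagger(X)$, the largest reduction in total cost that can be reached from $X$ without harming anyone. Their main theorem [1, Theorem 2] states that, for $M$ convex costs with $L$-Lipschitz gradients on a connected network,

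$$
\mathbb E\,v^\dagger(X^n)\le \frac{\Gamma_{\mathscr B}^2R^2}{n},
\qquad
\Gamma_{\mathscr B}\le\|\nabla h(X^0)\|+L\sqrt M\,R. \tag{1}
$$

Here $h$ is the total cost, and $R$ is the radius of the initial level set, assumed finite. Their Theorems 3 and 4 give a linear rate for strongly convex costs and rates in probability.

**We do not prove (1) as printed, because it is false.** Section 5 exhibits two obstacles:

(i) An agent whose gradient vanishes never trades, and it can halt the algorithm at a point with positive gap. This refutes Theorems 2–4 of [1], whatever their constants.

(ii) An agent whose gradient is small trades slowly. The constant in (1) is therefore wrong even when no gradient vanishes.

Our goal is a short proof of a corrected theorem. We assume that on the level set the agents' gradient norms are within a factor $\kappa$ of each other. This holds for some $\kappa$ whenever no gradient vanishes there. It is also a consequence of the key inequality claimed in [1], unless some feasible allocation minimizes all the costs at once (Proposition 1). Under this assumption we obtain the bound $\Gamma^2R^2/n$ with $\Gamma=4\kappa\sqrt{L/\mu}$, where $\mu$ is the spectral gap of the network, together with the linear and probabilistic rates (Theorems 1–3).

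The proof has two features. First, it divides each agent's convexity inequality by the norm of that agent's gradient. The gap and the expected progress are then controlled by one quantity, the variance of the unit gradients. This replaces the dual function, generalized Cauchy–Schwarz inequality and KKT computation of [1], and no result of that paper is used. Second, the same estimates give two rates that need no bound on $\kappa$: one for a weaker gap with convex costs, and one for $v^\dagger$ with strongly convex costs on a complete network (Theorems 4 and 5).

We know of no earlier correction of [1] and no other proof of its rates. The algorithm, the gap and the plan of comparing the gap with the expected decrease are from [1]. For a single objective, that plan was carried out by Necoara, Nesterov and Glineur [2], from whom we take the use of the spectral gap and the standard recursion in Lemma 3; see also Frongillo and Reid [3]. The minimum-norm description of the step is standard in multiobjective descent [4]. The truncation argument for probability bounds is due to Richtárik and Takáč [5], and the weaker gap is the merit function of Tanabe, Fukuda and Yamashita [6].

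In economics it is classical that Pareto optimality depends on the directions of the gradients, and that pairwise optimality implies it only under suitable conditions [7, 8]. Cassese and Pin [9] study a related continuous-time process on networks with strictly increasing utilities. Stalling of block steps in general multiobjective problems is discussed in [10]. The potential used for Theorem 5 is a variant of Debreu's measure of inefficiency [11] and of Allais' distributable surplus (see [12]).

Sections 2 and 3 describe the problem and the method, Section 4 proves the rates, Section 5 gives the counterexamples, and Section 6 concludes. Norms are Euclidean, and $\preceq$ denotes componentwise $\le$.

## 2. Problem Formulation

There are $M\ge2$ agents. Agent $m$ holds $x_m\in\mathbb R^k$ and has cost $f_m(x_m)$. The problem is to minimize, in the Pareto sense,

$$
F(X)=\big(f_1(x_1),\dots,f_M(x_M)\big)
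\quad\text{over}\quad
\mathscr C=\Big\{X=(x_1,\dots,x_M):\sum_m x_m=0\Big\}.
$$

The allocations that every agent would accept in place of $X\in\mathscr C$ form the set

$$
\mathscr L(X)=\{Y\in\mathscr C:F(Y)\preceq F(X)\}.
$$

Fix $X^0\in\mathscr C$. As in [1], we suppose throughout that $\mathscr L=\mathscr L(X^0)$ is bounded, and put $R=\sup_{Y\in\mathscr L}\|Y-X^0\|$. We take $R>0$, since otherwise all the gaps below are zero.

## 3. Randomized Block Coordinate Descent Method

Each iteration independently draws an unordered pair $\{i,j\}$ with probability $p_{ij}$. The following two assumptions of [1] are always in force.

*Assumption 1.* Every $f_m$ is differentiable with $L$-Lipschitz gradient.

In particular, $\mathscr L$ is compact and

$$
f_m(x+d)\le f_m(x)+\nabla f_m(x)^Td+\tfrac L2\|d\|^2. \tag{2}
$$

*Assumption 2.* The pairs with $p_{ij}>0$ form a connected graph on the $M$ agents.

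Let $\mu$ be the second smallest eigenvalue of the Laplacian with edge weights $p_{ij}$. Connectedness gives $\mu>0$, and $\mu\le2$ because the trace is $2$. The variational characterization of $\mu$, applied to each coordinate, shows that any vectors $e_1,\dots,e_M$ with mean $\bar e$ satisfy

$$
\sum_{\{i,j\}}p_{ij}\|e_i-e_j\|^2\ge\mu\theta^2,
\qquad
\theta:=\Big(\sum_m\|e_m-\bar e\|^2\Big)^{1/2}. \tag{3}
$$

From now on, the $e_m$ are the unit gradients at the current point $X$:

$$
g_m=\nabla f_m(x_m)=a_me_m,\qquad a_m=\|g_m\|,\qquad \|e_m\|=1.
$$

If $g_m=0$, let $e_m$ be a fixed unit vector. Write $a_{\min}$ and $a_{\max}$ for the smallest and largest $a_m$.

After drawing $\{i,j\}$, the RCD method finds the minimizer $d$ of

$$
\phi(d)=\max\{g_i^Td,\,-g_j^Td\}+\tfrac L2\|d\|^2 .
$$

It sets $x_i^+=x_i+d$ and $x_j^+=x_j-d$, and leaves the other agents unchanged. The iterates are denoted $X^0,X^1,\dots$.

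**Lemma 1.** *The step is $d=-w_{ij}/L$, where $w_{ij}$ is the point of the segment $[g_i,-g_j]$ nearest to the origin. It lowers each of $f_i$ and $f_j$ by at least*

$$
\frac{\|w_{ij}\|^2}{2L}\ \ge\ \frac{\min(a_i,a_j)^2\,\|e_i-e_j\|^2}{8L}. \tag{4}
$$

*Proof.* Write $w=w_{ij}=\lambda g_i-(1-\lambda)g_j$ with $\lambda\in[0,1]$. The nearest-point property gives $g_i^Tw\ge\|w\|^2$ and $-g_j^Tw\ge\|w\|^2$, so $\phi(-w/L)\le-\|w\|^2/(2L)$. Every other $d$ has $\phi(d)\ge w^Td+\frac L2\|d\|^2>-\|w\|^2/(2L)$. This identifies the step, and (2) gives the decrease. Finally,

$$
\|w\|\,\|e_i-e_j\|\ge w^T(e_i-e_j)=\tfrac12\big(\lambda a_i+(1-\lambda)a_j\big)\|e_i-e_j\|^2,
$$

which gives (4). □

Thus no cost ever increases, and all iterates lie in $\mathscr L$.

## 4. Convergence Rate Analysis

### 4.1. Expected Decrease: Non-convex Case

Following [1], define

$$
h(X)=\sum_m f_m(x_m),\qquad v^\dagger(X)=h(X)-\min_{Y\in\mathscr L(X)}h(Y).
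$$

Since $\mathscr L(X^+)\subseteq\mathscr L(X)$, a step lowers $v^\dagger$ at least as much as it lowers $h$. Hence (4) and (3) give

$$
v^\dagger(X)-\mathbb E[v^\dagger(X^+)\mid X]
\ \ge\ \frac1L\sum_{\{i,j\}}p_{ij}\|w_{ij}\|^2
\ \ge\ \frac{\mu\,a_{\min}^2\theta^2}{4L}. \tag{5}
$$

No convexity has been used. Summing the first inequality over the iterations and applying Jensen's inequality gives the non-convex result [1, Theorem 1], which needs no correction.

### 4.2. Convergence Rate: Convex Case

We call $f_m$ *$\sigma$-convex*, for $\sigma\ge0$, if

$$
f_m(y)\ge f_m(x)+\nabla f_m(x)^T(y-x)+\tfrac\sigma2\|y-x\|^2\quad\text{for all }x,y. \tag{6}
$$

This is convexity when $\sigma=0$ and strong convexity when $\sigma>0$.

**Lemma 2.** *Let the costs be $\sigma$-convex, let $X\in\mathscr C$ have $a_{\min}>0$, and let $Y\in\mathscr L(X)$. The gains $\gamma_m=f_m(x_m)-f_m(y_m)$ satisfy*

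$$
\frac{h(X)-h(Y)}{a_{\max}}
\le\sum_m\frac{\gamma_m}{a_m}
\le\theta\|X-Y\|-\frac{\sigma\|X-Y\|^2}{2a_{\max}}. \tag{7}
$$

*Proof.* The first inequality holds because every $\gamma_m\ge0$. Put $z_m=x_m-y_m$. By (6),

$$
\frac{\gamma_m}{a_m}\le e_m^Tz_m-\frac{\sigma\|z_m\|^2}{2a_{\max}}.
$$

Sum over $m$. Since $\sum_m z_m=0$, we have $\sum_m e_m^Tz_m=\sum_m(e_m-\bar e)^Tz_m\le\theta\|X-Y\|$. □

**Lemma 3.** *Let $c>0$, and let $\xi_n\ge0$ be bounded random variables with $\xi_0$ constant. If $\mathbb E\xi_{n+1}\le\mathbb E\xi_n-\mathbb E[\xi_n^2]/c$ for all $n$, then $\mathbb E\xi_n\le c\xi_0/(c+n\xi_0)\le c/n$ for $n\ge1$.*

*Proof.* The means $\Delta_n=\mathbb E\xi_n$ are nonincreasing and satisfy $\Delta_n-\Delta_{n+1}\ge\Delta_n^2/c\ge\Delta_n\Delta_{n+1}/c$. As long as they are positive, $1/\Delta_n$ therefore grows by at least $1/c$ per step. □

The hypothesis that we add to those of [1] is the following.

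*Assumption 3.* There is a finite $\kappa\ge1$ such that $a_{\max}\le\kappa\,a_{\min}$ at every $X\in\mathscr L$.

By compactness, it holds if no agent's gradient vanishes on $\mathscr L$. This is the case, for example, if each agent's marginal cost for some resource is always negative. Put

$$
\Gamma=4\kappa\sqrt{L/\mu}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\mathscr L$ is bounded, and every $f_m$ is convex. Then, for $n\ge1$,*

$$
\mathbb E\,v^\dagger(X^n)\le\frac{\Gamma^2R^2}{n}.
$$

*Proof.* Let $X\in\mathscr L$. If $a_{\min}>0$, then Lemma 2 and $\|X-Y\|\le2R$ give $v^\dagger(X)\le2R\kappa\,a_{\min}\theta$. This also holds if $a_{\min}=0$, since then all gradients vanish and $v^\dagger(X)=0$. Substituting in (5) gives

$$
\mathbb E[v^\dagger(X^+)\mid X]\le v^\dagger(X)-\frac{v^\dagger(X)^2}{\Gamma^2R^2}. \tag{8}
$$

Now apply Lemma 3. □

### 4.3. Convergence Rate: Strongly Convex Case

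**Theorem 2.** *Under the hypotheses of Theorem 1, if every $f_m$ is $\sigma$-convex with $\sigma>0$, then*

$$
\mathbb E\,v^\dagger(X^n)\le\Big(1-\frac{8\sigma}{\Gamma^2}\Big)^n v^\dagger(X^0).
$$

*Proof.* Maximizing the right side of (7) over the number $\|X-Y\|$ gives $v^\dagger(X)\le\kappa^2a_{\min}^2\theta^2/(2\sigma)$. As before, this is trivial when $a_{\min}=0$. By (5), each step removes in expectation at least the fraction $\sigma\mu/(2L\kappa^2)=8\sigma/\Gamma^2\le1$ of the gap. □

### 4.4. Convergence Rate in Probability

**Theorem 3.** *Under the hypotheses of Theorem 1, let $0<\varepsilon<v^\dagger(X^0)$, $0<\rho<1$ and $c=\Gamma^2R^2$. Then $\mathbb P(v^\dagger(X^N)\le\varepsilon)\ge1-\rho$ whenever*

$$
N\ge\frac c\varepsilon\Big(1+\log\frac1\rho\Big)+1-\frac{c}{v^\dagger(X^0)}.
$$

*Under the hypotheses of Theorem 2, it suffices that $N\ge\frac{\Gamma^2}{8\sigma}\log\frac{v^\dagger(X^0)}{\varepsilon\rho}$.*

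*Proof.* As in [5], let $\xi_n=v^\dagger(X^n)$ if this exceeds $\varepsilon$, and let $\xi_n=0$ otherwise. The gap never increases, so (8) gives $\mathbb E\xi_{n+1}\le\exp(-\varepsilon/c)\,\mathbb E\xi_n$. At $n_0=\lceil c/\varepsilon-c/v^\dagger(X^0)\rceil$, Lemma 3 gives $\mathbb E\xi_{n_0}\le\mathbb E\,v^\dagger(X^{n_0})\le\varepsilon$. Hence $\mathbb E\xi_N\le\varepsilon\rho$, and Markov's inequality proves the first claim. The second is Markov's inequality applied to Theorem 2. □

### 4.5. Convergence Rates without Assumption 3

The corrected versions of Theorems 2–4 of [1] are now proved. This subsection shows what can be retained if Assumption 3 is dropped.

The first option keeps exactly the hypotheses of [1] and uses the merit function of [6],

$$
u_0(X)=\max_{Y\in\mathscr C}\ \min_m\big(f_m(x_m)-f_m(y_m)\big).
$$

For $X\in\mathscr L$ the maximum is attained in $\mathscr L(X)$, and $0\le Mu_0(X)\le v^\dagger(X)$. The function $u_0$ vanishes exactly at weakly Pareto optimal points.

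**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $\mathscr L$ is bounded, and every $f_m$ is convex. Then, for $n\ge1$,*

$$
\mathbb E\,u_0(X^n)\le\frac{64MLR^2}{\mu n}.
$$

*Proof.* We first bound $u_0(X^0)$. Let $Y$ attain it. Adding (2) at $y_m$ in the two directions $\pm(x_m^0-y_m)$ gives

$$
f_m(x_m^0)-f_m(2y_m-x_m^0)\ge2\big(f_m(x_m^0)-f_m(y_m)\big)-LR^2 .
$$

Since $2Y-X^0\in\mathscr C$, it follows that $u_0(X^0)\ge2u_0(X^0)-LR^2$. Thus $u_0(X^0)\le LR^2$.

If $\{i,j\}$ is drawn at $X^t$, set $\zeta_t=\|e_i-e_j\|^2/(2\theta^2)$, or $\zeta_t=1$ if $\theta=0$. Then $0\le\zeta_t\le1$. By (3) and $\mu\le2$, its expectation given the earlier draws is at least $\mu/2$.

Fix a run with $u_0(X^n)>0$, and now let $Y$ attain $u_0(X^n)$. For $t\le n$, the gains $\gamma_m^t=f_m(x_m^t)-f_m(y_m)$ are positive and nonincreasing in $t$. By convexity no gradient vanishes at $X^t$, so Lemma 2 gives $0<\gamma_m^t\le2R\theta a_m$ there. For $t<n$, let $l$ be a member of the drawn pair with the smaller gradient norm. By (4),

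$$
\frac1{\gamma_l^{t+1}}-\frac1{\gamma_l^t}
\ge\frac{\gamma_l^t-\gamma_l^{t+1}}{(\gamma_l^t)^2}
\ge\frac{a_l^2\theta^2\zeta_t/(4L)}{4R^2\theta^2a_l^2}
=\frac{\zeta_t}{16LR^2}.
$$

The other reciprocals do not decrease, and $\sum_m1/\gamma_m^0\ge1/u_0(X^0)\ge1/(LR^2)$. Therefore

$$
\frac M{u_0(X^n)}\ge\sum_m\frac1{\gamma_m^n}\ge\frac{1+\sum_{t<n}\zeta_t}{16LR^2}.
$$

So on every run $u_0(X^n)\le16MLR^2W_n$, where $W_n=(1+\sum_{t<n}\zeta_t)^{-1}$ does not depend on $Y$. Finally,

$$
W_{t+1}=\frac{W_t}{1+\zeta_tW_t}\le W_t-\tfrac12\zeta_tW_t^2,
$$

and Lemma 3 with $c=4/\mu$ gives $\mathbb EW_n\le4/(\mu n)$. □

The second option keeps the gap $v^\dagger$ and restricts the costs and the network.

**Theorem 5.** *Suppose that Assumption 1 holds, every $f_m$ is $\sigma$-convex with $\sigma>0$, and $p_{ij}\ge p>0$ for all pairs. Let $G=\max_m\|\nabla f_m(x_m^0)\|$. Then*

$$
\mathbb E\,v^\dagger(X^n)\le\frac{2MLG^2}{\sigma^2}\Big(1-\frac p4\Big(\frac\sigma L\Big)^{3/2}\Big)^n.
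$$

*Proof.* Put $\tau=\sqrt{L/\sigma}$. For $X\in\mathscr L$ and a unit vector $q$, define

$$
K_m=\{y:f_m(y)\le f_m(x_m)\},\qquad
s_m(q)=\max_{y\in K_m}q^Ty,\qquad
S(X)=\min_{\|q\|=1}\sum_m s_m(q).
$$

By (6), $K_m$ lies in the ball with center $x_m-g_m/\sigma$ and radius $a_m/\sigma$. Hence $s_m(q)\le q^Tx_m+a_m\|e_m-q\|^2/(2\sigma)$. Choosing $r$ with $a_r=a_{\max}$ and taking $q=e_r$ gives

$$
S(X)\le\frac1{2\sigma}\sum_m a_m\|e_m-e_r\|^2. \tag{9}
$$

Minimizing both sides of (2) and of (6) gives $2\sigma(f_m-\min f_m)\le\|\nabla f_m\|^2\le2L(f_m-\min f_m)$. Thus $\|\nabla f_m\|\le\tau a_m$ on $K_m$. From any $y\in K_m$, move in direction $q$ until the cost reaches $f_m(x_m)$. The path stays in $K_m$ and has length at most $s_m(q)-q^Ty$, so

$$
f_m(x_m)-f_m(y)\le\tau a_m\big(s_m(q)-q^Ty\big). \tag{10}
$$

For $Y\in\mathscr L(X)$, take $y=y_m$, replace $a_m$ by $a_{\max}$, and sum over $m$. This gives $v^\dagger(X)\le\tau a_{\max}S(X)$. The gradient bound, applied to the sets $K_m$ at $X^0$, gives $a_{\max}\le\tau G$. Therefore

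$$
v^\dagger(X)\le\tau^2G\,S(X). \tag{11}
$$

A step shrinks the sets $K_m$, so it increases no $s_m(q)$. Suppose that $\{m,r\}$ is drawn. By (4), the left side of (10) is at least $a_m^2\|e_m-e_r\|^2/(8L)$ for every $y$ in the new set $K_m$. So, for every $q$, the step lowers $s_m(q)$ by at least $a_m\|e_m-e_r\|^2/(8L\tau)$; this is trivial if $a_m=0$. With (9), we obtain

$$
S(X)-\mathbb E[S(X^+)\mid X]\ge\frac p{8L\tau}\sum_m a_m\|e_m-e_r\|^2\ge\frac p{4\tau^3}S(X).
$$

Iterate, and use (11) together with $S(X^0)\le2MG/\sigma$, which follows from (9). □

## 5. Counterexamples

All three examples have $L=1$ and $X^0=0$, and satisfy the hypotheses of [1, Theorem 2]. They rest on one consequence of Lemma 1: a step of the pair $\{i,j\}$ has length at most $\min(a_i,a_j)$.

*Example 1 (strongly convex costs, incomplete network).* Take any connected network with $p_{12}=0$, such as three agents with agent 3 as central coordinator. Let $k=1$ and

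$$
f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad f_m(x)=\tfrac12x^2\quad(m\ge3).
$$

Every edge contains an agent with zero gradient, so $X^n=0$ for all $n$. The feasible allocation $(1,-1,0,\dots,0)$ makes every cost zero. Hence $v^\dagger(X^n)=1$ for all $n$. This contradicts Theorems 2–4 of [1], and shows that our Theorem 5 extends to no incomplete network.

*Example 2 (convex costs, any connected network).* Let $k=1$, $f_1=0$, $f_2(x)=\frac12(x-1)^2$, and $f_m(x)=\frac12x^2$ for $m\ge3$. The level set $\mathscr L=\{(-s,s,0,\dots,0):0\le s\le2\}$ is bounded. Only agent 2 has a nonzero gradient, so nothing moves and $v^\dagger(X^n)=\frac12$ for all $n$. Thus (1) fails even on a complete network.

*Example 3 (no vanishing gradient).* Fix $n\ge1$ and put $\eta=1/(12n)$. Let $k=2$, $M=3$, $p_{13}=p_{23}=\frac12$, and

$$
f_1(x)=\tfrac12\|x-(1,3)\|^2,\quad
f_2(x)=\tfrac12\|x-(-1,3)\|^2,\quad
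f_3(x)=\tfrac\eta2\|x-(0,3)\|^2 .
$$

The set $\mathscr L$ does not depend on $\eta$. On it, the three second coordinates are at least $3-\sqrt{10}$ and sum to zero, so each is less than $1$. Hence $a_1,a_2\in[2,\sqrt{10}]$ and $a_3\in[2\eta,3\eta]$. Assumption 3 therefore holds with $\kappa=2/\eta=24n$.

Every step has length at most $3\eta$, so $\|x_m^n\|\le\frac14$ for each $m$. At $X^n$, transferring $(1,0)$ from agent 2 to agent 1 lowers both of their costs by at least $\frac14$. Thus $v^\dagger(X^n)\ge\frac12$.

The bound on $\Gamma_{\mathscr B}^2R^2$ in (1) stays bounded as $\eta\to0$, so (1) fails for large $n$. Any valid constant in an $O(1/n)$ bound for this instance is at least $\kappa/48$, although $L$, $R$ and $\mu$ are fixed.

The faulty step in [1] is its Lemma 4. As applied there, it asserts that for $X\in\mathscr L$, and $d\in\mathscr C$ with $g_m^Td_m\ge0$ for all $m$,

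$$
\sum_m g_m^Td_m\le\mathscr D^*_{\mathscr B}(d)\Big(\frac1{2L}\sum_{\{i,j\}}p_{ij}\|w_{ij}\|^2\Big)^{1/2}, \tag{12}
$$

with a finite factor $\mathscr D^*_{\mathscr B}(d)$. Its proof overlooks zero gradients. It also rescales vectors within the set $\mathscr B=\nabla h(\mathscr L)$, which need not be closed under scaling. Whenever the agents' interests conflict, (12) already requires the assumption that we added.

**Proposition 1.** *Suppose that the costs are convex and that no $X\in\mathscr C$ has every $x_m$ a global minimizer of $f_m$. If (12) holds as asserted, then Assumption 3 holds.*

*Proof.* Otherwise, by compactness, $g_i=0$ at some $X\in\mathscr L$ for some $i$. Replace $X$ by a minimizer of $h$ on $\mathscr L(X)$. Agent $i$ still has minimal cost, so $g_i=0$ still holds. By hypothesis, some $g_j\ne0$. Since $v^\dagger(X)=0$, inequality (5) shows that the right side of (12) is zero. The choice $d_j=g_j$, $d_i=-g_j$, with all other blocks zero, is admissible and makes the left side $\|g_j\|^2>0$. □

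## 6. Discussion and Concluding Remarks

The convex and strongly convex rates stated in [1] need an additional hypothesis and different constants. When the gradient norms are comparable, both follow from two estimates in terms of the spread $\theta$ of the unit gradients: the lower bound (5) on progress and the upper bound (7) on the gap.

We have not optimized the constants. The bound in Theorem 1 grows like $\kappa^2$, whereas Example 3 forces only linear growth in $\kappa$. We leave the correct exponent open.
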